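\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1.2in]{geometry}

\newcommand{\iv}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\IR}{\mathbb{IR}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\AR}{\forall\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A compact characterization and a complexity dichotomy\\ for AE regularity of interval matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A square interval matrix with quantified entries is AE regular if every choice of the universal entries can be completed to a nonsingular matrix by a choice of the existential ones. Hlad\'{\i}k characterized this property by a system of exponential size and observed that it is co-NP-hard. We give a characterization of polynomial size, and we determine the complexity for rational data and every fixed set of positions of the existential entries. If these positions form a rectangle, then the problem is co-NP-complete. In all other cases it is complete for the universal theory of the reals, so two existential entries in different rows and columns suffice. The main step shows that deciding whether an $n\times n$ interval matrix contains a matrix of rank at most $n-2$ is $\ER$-complete. The same construction shows that AE solvability of linear equations, not necessarily square, is $\AR$-complete with a single existential coefficient.
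\end{abstract}

\textbf{Keywords:}\textit{ Interval matrix, quantified systems, regularity, minimum rank, existential theory of the reals.}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Regularity of an interval matrix guarantees that all the associated linear systems are uniquely solvable. When the coefficients carry universal and existential quantifiers, as in the theory of AE solutions \cite{Sha}, the corresponding notion is AE regularity, introduced by Hlad\'{\i}k \cite{Hla}. Our aim is to characterize AE regularity compactly and to find out exactly how its complexity depends on the positions of the quantifiers.

We write $\IR^{m\times n}$ for the set of interval matrices
$$
\iv{A}=\{A\in\R^{m\times n};\ |A-A_c|\leq A_\Delta\},
$$
where $A_c$ is the midpoint, $A_\Delta\geq0$ is the radius, and absolute values and inequalities are entrywise. An entry of radius zero is called \emph{real}. A property holds \emph{strongly} for $\iv{A}$ if all $A\in\iv{A}$ have it, and $\iv{A}$ is \emph{regular} if it is strongly nonsingular. By $e$ we denote a vector of ones, by $e_i$ a unit vector, by $I_n$ the identity matrix, and by $\|\cdot\|$ the Euclidean or spectral norm.

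Suppose that each entry of positive radius is labelled by $\forall$ or $\exists$. This gives a splitting $\iv{A}=\iv{A}^\forall+\iv{A}^\exists$ into matrices with disjoint supports; the real entries are put into $\iv{A}^\forall$.

\begin{definition}
Let $\iv{A}=\iv{A}^\forall+\iv{A}^\exists$ be square. A \emph{witness} is a matrix $A^\forall\in\iv{A}^\forall$ such that $A^\forall+\iv{A}^\exists$ is strongly singular. The matrix $\iv{A}$ is \emph{AE regular} if it has no witness. The \emph{pattern} of $\iv{A}$ is the set $E$ of positions of its existential entries. It is \emph{rectangular} if $E=I\times J$ for some, possibly empty, index sets $I,J$.
\end{definition}

In complexity statements, all data are rational and reductions are polynomial-time many-one reductions. The class $\ER$ consists of the problems reducible to real solvability of a system of polynomial equations and inequalities, and $\AR$ consists of their complements. We have $\mathrm{NP}\subseteq\ER$, and equality is not known; see \cite{SCM} for a survey.

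Ordinary regularity is well understood. It holds if and only if $|A_cx|\leq A_\Delta|x|$ has only the trivial solution \cite{Roh}, and checking it is co-NP-complete \cite{HHC,PolRoh}. The characterization of AE regularity in \cite[Theorem~4]{Hla} uses one unknown vector for each of the $2^{|E|}$ vertex matrices of $\iv{A}^\exists$. That paper also notes co-NP-hardness and conjectures a simple criterion for rectangular patterns. We know of no sharper complexity result for AE regularity.

Closely related is the range of ranks in an interval matrix, studied by Rubei \cite{Rub}. The maximum rank is governed by classical results on matrix completion, which we recall in Section~\ref{sSing}. Minimum rank completion is $\ER$-complete by a result of Shitov \cite{Shi}. There the rank is three, so the rank deficiency grows with the matrix. A fixed number of existential entries, however, can detect only a bounded rank deficiency, and this case needs a different argument.

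In Section~\ref{sAE}, we characterize AE regularity of an $n\times n$ matrix by one system with $O(n^2)$ unknowns and constraints. In Section~\ref{sRank}, we encode quadratic systems in square interval matrices with rank deficiency two. Section~\ref{sPat} contains the main result, Theorem~\ref{thmMain}: for each fixed pattern, checking AE regularity is co-NP-complete if the pattern is rectangular, and $\AR$-complete otherwise.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Strong singularity}\label{sSing}

A polynomial vanishing on a box with nonempty interior is zero. Hence $\iv{A}$ is strongly singular if and only if its determinant vanishes identically when the entries of positive radius are replaced by distinct indeterminates. Such matrices were described by Hartfiel and Loewy \cite{HarLoe}; see also \cite{CJRW}. In interval terms, their theorem reads as follows.

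\begin{theorem}[Hartfiel and Loewy]\label{thmHL}
A matrix $\iv{A}\in\IR^{n\times n}$ is strongly singular if and only if there are $I,J\subseteq\{1,\dots,n\}$ such that the submatrix with rows $I$ and columns $J$ is real and has rank at most $|I|+|J|-n-1$.
\end{theorem}

This is essentially Conjecture~1 of \cite{Hla}. Strong singularity can also be checked in polynomial time by maximum rank completion \cite{Gee}. Thus the purely existential case is covered by known results.

The next observation shows that two intervals can test four equations at once.

\begin{lemma}\label{lmTest}
Let $S\in\R^{2\times2}$, and let $\iv{\xi}$ be either $0$ or $[0,1]$. The interval matrix
$$
\begin{pmatrix}S_{11}&[0,1]&S_{12}\\ {[0,1]}&\iv{\xi}&1\\ S_{21}&1&S_{22}\end{pmatrix}
$$
is strongly singular if and only if $S=0$.
\end{lemma}

\begin{proof}
With $\alpha,\beta,\xi$ at the positions $(1,2),(2,1),(2,2)$, the determinant equals
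$$
\xi\det S-S_{11}+\alpha S_{21}+\beta S_{12}-\alpha\beta S_{22}.
$$
It vanishes if $S=0$. For the converse, take $\xi=0$ and $\alpha,\beta\in\{0,1\}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{AE regularity}\label{sAE}

Theorem~\ref{thmHL} allows us to replace the $2^{|E|}$ vectors of \cite[Theorem~4]{Hla} by one subspace. Condition (iii) below eliminates the interval parameters as well, and extends the classical criterion for regularity.

\begin{theorem}\label{thmChar}
For $\iv{A}\in\IR^{n\times n}$ with pattern $E$, the following are equivalent.
\begin{enumerate}[(i)]
\item
$\iv{A}$ is not AE regular.
\item
There are $A\in\iv{A}$, $P\in\R^{n\times n}$ and $r\in\{0,1\}^n$ such that
\begin{equation}\label{eqChar}
\begin{gathered}
P=P^TP,\qquad \diag(r)AP=0,\qquad \tr P+e^Tr\geq n+1,\\
r_iP_{jj}=0\quad\mbox{for all }(i,j)\in E.
\end{gathered}
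\end{equation}
\item
There are a subspace $\mathcal{L}\subseteq\R^n$ and a set $I$ of rows such that $\dim\mathcal{L}+|I|\geq n+1$ and
$$
|A_cx|_i\leq(A^\forall_\Delta|x|)_i,\qquad (A^\exists_\Delta|x|)_i=0
\qquad\mbox{for all } i\in I,\ x\in\mathcal{L}.
$$
\end{enumerate}
In particular, checking AE regularity belongs to $\AR$.
\end{theorem}

\begin{proof}
``(i)$\Rightarrow$(ii).''
Let $A^\forall$ be a witness, and let $I,J$ be given by Theorem~\ref{thmHL} for $A^\forall+\iv{A}^\exists$. Then $I\times J$ is disjoint from $E$. Take any $A\in A^\forall+\iv{A}^\exists$. The vectors $x$ supported in $J$ with $(Ax)_i=0$ for all $i\in I$ form a subspace of dimension at least $n+1-|I|$. The orthogonal projector $P$ onto this subspace and the indicator vector $r$ of $I$ satisfy \eqref{eqChar}.

``(ii)$\Rightarrow$(iii).''
The matrix $P$ is an orthogonal projector, so its range $\mathcal{L}$ has dimension $\tr P$. Let $I$ be the support of $r$, and take $i\in I$ and $x\in\mathcal{L}$. If $(i,j)\in E$, then $\|Pe_j\|^2=P_{jj}=0$, whence $x_j=0$. Thus $(A^\exists_\Delta|x|)_i=0$. From $(Ax)_i=0$ we get $|A_cx|_i\leq(A_\Delta|x|)_i=(A^\forall_\Delta|x|)_i$.

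``(iii)$\Rightarrow$(i).''
Let $i\in I$. On $\mathcal{L}$, the functional $x\mapsto(A_cx)_i$ is dominated by the seminorm $x\mapsto(A^\forall_\Delta|x|)_i$. By the Hahn--Banach theorem, its restriction to $\mathcal{L}$ has an extension $x\mapsto\sum_jD_{ij}x_j$ to $\R^n$ dominated by the same seminorm. This means that $|D_{ij}|\leq(A^\forall_\Delta)_{ij}$. Let the remaining rows of $D$ be zero, and put $A^\forall:=A^\forall_c-D\in\iv{A}^\forall$. For every $A^\exists\in\iv{A}^\exists$, the rows $I$ of $A^\forall+A^\exists$ annihilate $\mathcal{L}$. This matrix therefore maps $\mathcal{L}$ into a space of dimension $n-|I|<\dim\mathcal{L}$, and it is singular.

Finally, (ii) is a system of polynomial equations and inequalities of polynomial size.
\end{proof}

The system \eqref{eqChar} is nonlinear. For ordinary regularity, the nonlinearity disappears once the signs of a kernel vector are fixed. We will see that AE regularity admits no such reduction to NP unless $\mathrm{NP}=\ER$.

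%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Rank deficiency two}\label{sRank}

In this section, products and powers of vectors are entrywise, and $(f,g)$ is the matrix with columns $f$ and $g$. For $F,G\in\Q^{m\times n}$ and a rational interval vector $\iv{x}$, consider the set
\begin{equation}\label{eqZ}
\mathcal{Z}=\{x\in\iv{x};\ Fx+Gx^2=0\}.
\end{equation}
We will represent $\mathcal{Z}$ as the zero set, in a box, of a $2\times2$ Schur complement
\begin{equation}\label{eqS}
S(u)=V^TU(I_{8n}-MU)^{-1}V,\qquad U=\diag(u),\quad u\in\R^{8n}.
\end{equation}
The difficulty is that $S(u)=0$ consists of only four equations, and each $u_k$ comes from a single matrix entry. We choose $M$ so that, whenever $S_{11}=0$, the difference $S_{21}-S_{12}$ dominates a sum of squares containing all the required equations.

Two classical ideas enter. The cancellation of symmetric terms in $S_{21}-S_{12}$ is modelled on reciprocity in electrical networks. The coupling in Lemma~\ref{lmMany} uses the commutator of the matrix with off-diagonal entries $1/(j-i)$ and the matrix $\diag(1,\dots,n)$, familiar from Calogero--Moser systems.

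%%%
\subsection{One variable}

We first construct a fixed block of order $8$. It represents a number $z$ by the vector $zs$. Parts (a) and (b) will give access to both $z$ and $z^2$, and part (c) will penalize deviations from the line spanned by $s$.

\begin{lemma}\label{lmOne}
Let $t=(-4,-3,-2,-1,1,2,3,4)^T$ and $V_0=(e,t)$. There are $M_0\in\Q^{8\times8}$, vectors $s,h,a\in\Q^8$ and rational numbers $c,\gamma>0$ with the following properties.
\begin{enumerate}[(a)]
\item
For every $z\in\R$, the matrices
$$
U(z)=z\diag(s),\qquad X(z)=V_0+z(h,th+a),\qquad Y(z)=V_0+z(0,a)
$$
satisfy
\begin{gather*}
X(z)=V_0+M_0U(z)X(z),\qquad Y(z)=V_0+M_0^TU(z)Y(z),\\
V_0^TU(z)X(z)=V_0^TU(z)Y(z)=0,\qquad X(z)=\diag(e+zh)Y(z).
\end{gather*}
\item
The vector $s$ has no zero entry, and $s,st,sh,sth,sa$ are linearly independent.
\item
Every $\delta\in\R^8$ with first entry zero satisfies
$$
(t\delta)^T(M_0-M_0^T)\delta+\gamma(e^T\delta)^2\geq2c\|\delta\|^2.
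$$
\end{enumerate}
\end{lemma}

\begin{proof}
By interpolation, each vector in $\R^8$ is a unique polynomial in $t$ of degree at most $7$; the vector $e$ is the polynomial $1$. Put
$$
h=t^4-5t^2+4,\qquad b=t^4-25t^2+144,\qquad
s_k=\prod_{l\neq k}\frac1{t_k-t_l},\qquad \av{f}=s^Tf.
$$
The roots of $h$ are $\pm1,\pm2$ and those of $b$ are $\pm3,\pm4$, so $hb=0$ in $\R^8$. By Lagrange's formula, $\av{f}$ is the coefficient of $t^7$ in $f$ when $\deg f\leq7$. Moreover, $\av{f}=0$ for every even polynomial $f$ of any degree, because opposite nodes $t_k$ have opposite weights $s_k$.

\emph{Step 1: the skew-symmetric part.}
Let $K$ be a positive integer and $K_i=K^{(i-1)^2}$. Define a skew-symmetric bilinear form $\omega$ on $\R^8$ by
\begin{gather*}
\omega(f,1)=\av{fh},\qquad \omega(f,t)=\av{fth}\qquad\mbox{for all }f,\\
\omega(t^2,t^4)=1,\qquad \omega(t^{i+1},t^i)=K_i\qquad\mbox{for }i=2,\dots,6,
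\end{gather*}
and by $\omega(t^i,t^j)=0$ for all other pairs $\{i,j\}\subseteq\{2,\dots,7\}$. This is consistent with skew symmetry, since $\av{h}=\av{th}=\av{t^2h}=0$.

Consider $q(f)=\omega(tf,f)$. Adding a constant to $f$ does not change $q(f)$, because $\omega(tf,1)+\omega(t,f)=0$ and $\omega(t,1)=0$. For $f=\sum_{i=1}^6\phi_it^i$, using $\omega(t^2,t)=\av{t^3h}=1=K_1$, we obtain
$$
q(f)=\sum_{i=1}^6K_i\phi_i^2-\sum_{i=2}^5K_i\phi_{i-1}\phi_{i+1}
+\phi_1\phi_4-\phi_2\phi_3+\sum_{i=2}^6\av{t^{i+2}h}\phi_1\phi_i.
$$
Note that $K_i/\sqrt{K_{i-1}K_{i+1}}=1/K$. Hence, in the variables $\sqrt{K_i}\,\phi_i$, the matrix of this quadratic form tends to $I_6$ as $K\to\infty$. Fix $K$ so large that the form is positive definite. Then
\begin{equation}\label{eqPos}
q(f)>0\qquad\mbox{whenever }1\leq\deg f\leq6.
\end{equation}

We have $\omega(f,1)=0$ for even $f$, and so $\omega(h,b)=\omega(t^4-5t^2,t^4-25t^2)=20$. Put $a=\frac1{20}q(h)b$. By \eqref{eqPos}, this is a nonzero multiple of $b$, and
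\begin{equation}\label{eqIso}
\omega(h,th+a)=-q(h)+q(h)=0.
\end{equation}
The polynomials $1,t,b-h,h,th$ have the distinct degrees $0,1,2,4,5$, which proves (b).

\emph{Step 2: the matrix.}
We look for a bilinear form $\mu$ such that
\begin{equation}\label{eqSkew}
\mu(f,g)-\mu(g,f)=\omega(f,g)\qquad\mbox{for all }f,g.
\end{equation}
For $g$ in the linearly independent set $\mathcal{B}=\{1,t,a,h,th+a\}$ and for all $f$, prescribe
\begin{gather*}
\mu(f,1)=\av{fh},\qquad \mu(f,t)=\av{f(th+a)},\qquad \mu(f,a)=\omega(f,a),\\
\mu(f,h)=\mu(f,th+a)=0.
\end{gather*}
We check \eqref{eqSkew} on $\mathcal{B}$. The facts needed are $ha=0$ and
$$
\av{h}=\av{th}=\av{t^2h}=\av{a}=\av{ta}=\av{a^2}=0.
$$
They give $\av{fa}=0$ for $f\in\mathcal{B}$, and also $\omega(1,a)=\omega(t,a)=0$. Consequently, for $f\in\mathcal{B}$ and $g\in\{1,t,a\}$ we have $\mu(f,g)=\omega(f,g)$ and $\mu(g,f)=0$. For the remaining pair $h,\ th+a$, both sides of \eqref{eqSkew} vanish by \eqref{eqIso}.

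Complete $\mathcal{B}$ to a rational basis by three new vectors. For $f\in\mathcal{B}$ and a new $g$, put $\mu(f,g)=\mu(g,f)+\omega(f,g)$. For new $f$ and $g$, put $\mu(f,g)=\frac12\omega(f,g)$. Now \eqref{eqSkew} holds everywhere. Define $M_0$ by $(sf)^TM_0(sg)=\mu(f,g)$. The prescribed values and \eqref{eqSkew} yield
\begin{gather*}
M_0s=h,\qquad M_0(st)=th+a,\qquad M_0(sh)=M_0(sth+sa)=0,\\
M_0^Ts=0,\qquad M_0^T(st)=a,\qquad M_0^T(sa)=0.
\end{gather*}

\emph{Step 3: verification.}
We have
\begin{align*}
U(z)X(z)&=z(s,st)+z^2(sh,sth+sa),\\
U(z)Y(z)&=z(s,st)+z^2(0,sa),
\end{align*}
so Step~2 gives the first two identities in (a). Every column here has the form $sf$ with $\deg f\leq5$, and is thus orthogonal to $e$ and $t$. The last identity in (a) follows from $ha=0$.

For (c), write $\delta=sf$. By \eqref{eqSkew}, $(t\delta)^T(M_0-M_0^T)\delta=q(f)$. If $\delta\neq0$ has first entry zero, then $f$ is not constant. If in addition $e^T\delta=\av{f}=0$, then $\deg f\leq6$, and $q(f)>0$ by \eqref{eqPos}. A quadratic form that is positive definite on the kernel of a linear functional becomes positive definite after adding a large multiple of the square of that functional (Finsler's lemma). Applied to the vectors with first entry zero, this gives $\gamma$ and $c$.
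\end{proof}

The objects in Lemma~\ref{lmOne} do not depend on any input. We fix them for the rest of the paper.

%%%
\subsection{Several variables}

With $n$ copies of the block, part (c) would require $n$ correction terms. A suitable coupling reduces them to one.

We split vectors in $\R^{8n}$ into $n$ blocks of length $8$. Put $\tau=44\gamma n/c$, let $\theta$ have the blocks $\theta^{(i)}=t+i\tau e$, and let $V=(e,\theta)\in\Q^{8n\times2}$. The $i$th block of $V$ is $V_0T_i$, where $T_i=\left(\begin{smallmatrix}1&i\tau\\0&1\end{smallmatrix}\right)$. Define $N\in\Q^{8n\times8n}$ by its blocks
$$
N^{(ii)}=M_0,\qquad N^{(ij)}=\frac{\gamma}{\tau(j-i)}\,ee^T\quad(i\neq j).
$$
For $z\in\R^n$, let $z\otimes s$ have the blocks $z_is$, and put $U_z=\diag(z\otimes s)$. Let $X_z$ and $Y_z$ be the $8n\times2$ matrices with the blocks $X(z_i)T_i$ and $Y(z_i)T_i$, respectively.

\begin{lemma}\label{lmMany}
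For every $z\in\R^n$, we have
\begin{equation}\label{eqModel}
X_z=V+NU_zX_z,\qquad Y_z=V+N^TU_zY_z,\qquad Y_z^TU_zV=0,
\end{equation}
and $Y_z^TDX_z$ is symmetric for every diagonal matrix $D$. If each block of $\delta\in\R^{8n}$ has first entry zero, then
\begin{equation}\label{eqCoer}
(\theta\delta)^T(N-N^T)\delta\geq c\|\delta\|^2-\gamma(e^T\delta)^2.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lmOne}(a), $e^T$ annihilates each block of $U_zX_z$ and of $U_zY_z$. Hence the off-diagonal blocks of $N$ do not contribute to \eqref{eqModel}, which follows block by block. Further, $X_z$ is a diagonal matrix times $Y_z$, so $Y_z^TDX_z$ is symmetric.

Put $\sigma_i=e^T\delta^{(i)}$. Since $M_0-M_0^T$ is skew-symmetric, the left-hand side of \eqref{eqCoer} equals
$$
\sum_i(t\delta^{(i)})^T(M_0-M_0^T)\delta^{(i)}
+2\gamma\sum_{i\neq j}\frac{i\,\sigma_i\sigma_j}{j-i}
+\frac{2\gamma}{\tau}\sum_{i\neq j}\frac{(t^T\delta^{(i)})\,\sigma_j}{j-i}.
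$$
The first term is at least $2c\|\delta\|^2-\gamma\sum_i\sigma_i^2$ by Lemma~\ref{lmOne}(c). The second one equals
$$
-2\gamma\sum_{i<j}\sigma_i\sigma_j=\gamma\sum_i\sigma_i^2-\gamma(e^T\delta)^2.
$$
Since $\|t\|\,\|e\|=\sqrt{480}<22$, the absolute value of the third one is at most
$$
\frac{44\gamma}{\tau}\Big(\sum_i\|\delta^{(i)}\|\Big)^2\leq\frac{44\gamma n}{\tau}\|\delta\|^2=c\|\delta\|^2.
$$
Adding up proves \eqref{eqCoer}.
\end{proof}

%%%
\subsection{Quadratic systems}

We now impose the equations of \eqref{eqZ} by a small perturbation of $N$.

\begin{theorem}\label{thmEnc}
Given $F,G,\iv{x}$ as in \eqref{eqZ}, one can construct in polynomial time rational matrices $M,V$ and a rational interval vector $\iv{u}$ with the following properties. The matrix $I_{8n}-M\diag(u)$ is nonsingular for all $u\in\iv{u}$, and the set $\{u\in\iv{u};\ S(u)=0\}$ is the image of $\mathcal{Z}$ under an injective linear map with rational coefficients.
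\end{theorem}

\begin{proof}
After scaling the variables and the equations, we may assume that $\iv{x}\subseteq[-1,1]^n$ and that the entries of $F$ and $G$ lie in $[-1,1]$. Let $\varepsilon\in(0,1]$ be rational; its value is chosen at the end.

\emph{Step 1: the construction.}
By Lemma~\ref{lmOne}(b), we can fix vectors $d_1,\dots,d_5\in\Q^8$ dual to $s,st,sh,sth,sa$, in this order. Define $R,L\in\Q^{8n\times m}$ by letting the $i$th block of their $j$th column be
$$
\varepsilon F_{ji}(d_1-i\tau d_2)+G_{ji}(d_3-i\tau d_4)
\qquad\mbox{and}\qquad
\varepsilon F_{ji}d_2+G_{ji}d_5,
$$
respectively. The $i$th blocks of $U_zX_z$ and $U_zY_z$ are
$$
z_i(s,s\theta^{(i)})+z_i^2(sh,s\theta^{(i)}h+sa)
\qquad\mbox{and}\qquad
z_i(s,s\theta^{(i)})+z_i^2(0,sa).
$$
Therefore, for $z=\varepsilon x$,
\begin{equation}\label{eqRead}
R^TU_zX_z=\nu e_1^T,\qquad L^TU_zY_z=\nu e_2^T,\qquad\mbox{where }\nu=\varepsilon^2(Fx+Gx^2)
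\end{equation}
and $e_1,e_2\in\R^2$. Keep $V$ as above, put
$$
M=N+\varepsilon LR^T,
$$
and let the $k$th entry of the $i$th block of $\iv{u}$ be the interval $\varepsilon s_k\iv{x}_i$. All $8n$ entries vary independently.

Each $u\in\iv{u}$ has a unique decomposition
$$
u=z\otimes s+\delta,\qquad z=\varepsilon x,\qquad x\in\iv{x},
$$
in which every block of $\delta$ has first entry zero. Also, $\varepsilon x\otimes s\in\iv{u}$ for every $x\in\iv{x}$. It thus suffices to prove that $S(u)$ is defined and that
\begin{equation}\label{eqGoal}
S(u)=0\quad\Longleftrightarrow\quad\delta=0\mbox{ and }\nu=0.
\end{equation}

Below, $O(\varphi)$ denotes a quantity of norm at most $C\varphi$, where $C$ is a polynomial in $n+m$ that does not depend on $\varepsilon,u,F,G,\iv{x}$. Put $U=\diag(u)$ and $D=\diag(\delta)=U-U_z$. The matrices $V,N,L,R,M$ are $O(1)$, whereas $U$, $X_z-V$ and $Y_z-V$ are $O(\varepsilon)$. If $1/\varepsilon$ exceeds a suitable polynomial, then $\|MU\|\leq\frac12$ for all $u\in\iv{u}$. We assume this from now on. Then
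$$
X:=(I_{8n}-MU)^{-1}V=V+O(\varepsilon)
$$
is defined, and $S:=S(u)=V^TUX$.

\emph{Step 2: an exact identity.}
By \eqref{eqModel} and \eqref{eqRead},
\begin{equation}\label{eqRes}
X_z=V+MU_zX_z-\varepsilon L\nu e_1^T,\qquad
Y_z=V+M^TU_zY_z-\varepsilon R\nu e_2^T.
\end{equation}
The second equation gives $V^T=Y_z^T-Y_z^TU_zM+\varepsilon e_2\nu^TR^T$. Multiply it by $UX$ from the right, and use $MUX=X-V$ and $Y_z^TU_zV=0$. We get
\begin{equation}\label{eqExact}
S=Y_z^TDX+\varepsilon e_2\nu^TR^TUX.
\end{equation}
This proves the implication ``$\Leftarrow$'' in \eqref{eqGoal}. It also shows that
\begin{equation}\label{eqS11}
S_{11}=e^T\delta+O(\varepsilon\|\delta\|).
\end{equation}

\emph{Step 3: the converse.}
Subtracting the first equation of \eqref{eqRes} from $X=V+MUX$, we obtain
$$
X-X_z=(I_{8n}-MU)^{-1}(MDX_z+\varepsilon L\nu e_1^T)
=NDV+O(\varepsilon\|\delta\|+\varepsilon\|\nu\|).
$$
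Together with $UX=U_zX_z+DX_z+U(X-X_z)$ and \eqref{eqRead}, this yields
\begin{align*}
Y_z^TDX&=Y_z^TDX_z+V^TDNDV+O(\varepsilon\|\delta\|^2+\varepsilon\|\delta\|\|\nu\|),\\
R^TUX&=\nu e_1^T+O(\|\delta\|+\varepsilon^2\|\nu\|).
\end{align*}
Substitute these into \eqref{eqExact}. The matrix $Y_z^TDX_z$ is symmetric by Lemma~\ref{lmMany}, and $DV=(\delta,\theta\delta)$. Hence
$$
S_{21}-S_{12}=(\theta\delta)^T(N-N^T)\delta+\varepsilon\|\nu\|^2
+O(\varepsilon\|\delta\|^2+\varepsilon\|\delta\|\|\nu\|+\varepsilon^3\|\nu\|^2).
$$
Suppose that $S=0$. Then $(e^T\delta)^2=O(\varepsilon^2\|\delta\|^2)$ by \eqref{eqS11}. By \eqref{eqCoer}, there is a fixed polynomial $C=C(n+m)$ such that
\begin{align*}
0&\geq c\|\delta\|^2+\varepsilon\|\nu\|^2
-C\big(\varepsilon\|\delta\|^2+\varepsilon\|\delta\|\|\nu\|+\varepsilon^3\|\nu\|^2\big)\\
&\geq\big(c-C\varepsilon-\tfrac12C^2\varepsilon\big)\|\delta\|^2
+\varepsilon\big(\tfrac12-C\varepsilon^2\big)\|\nu\|^2.
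\end{align*}
Let $1/\varepsilon$ be a fixed integer polynomial in $n+m$, large enough for Step~1 and for both coefficients to be positive. Then $\delta=0$ and $\nu=0$, which proves \eqref{eqGoal}. With this $\varepsilon$, all the data are computable in polynomial time.
\end{proof}

To pass to interval matrices, put
\begin{equation}\label{eqB}
B(u)=\begin{pmatrix}0&0&V^T\\-V&I_{8n}&-M\\0&-\diag(u)&I_{8n}\end{pmatrix}.
\end{equation}
Each $u_k$ occurs once, so $\iv{B}=\{B(u);\ u\in\iv{u}\}$ is an interval matrix of order $16n+2$. For $u\in\iv{u}$, the trailing block of order $16n$ has determinant $\det(I_{8n}-MU)\neq0$, and its Schur complement in $B(u)$ is $S(u)$.

\begin{theorem}\label{thmRank}
Deciding whether the set \eqref{eqZ} is nonempty is $\ER$-complete. So is deciding whether a rational interval matrix of order $n$ contains a matrix of rank at most $n-2$.
\end{theorem}

\begin{proof}
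Both problems are in $\ER$; for the second one, ask for a matrix together with two orthonormal vectors in its kernel.

Abrahamsen, Adamaszek and Miltzow \cite[Theorem~7]{AAM} proved that it is $\ER$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a common solution with all variables in $[\frac12,2]$. Add a variable $x_0\in[1,1]$ and replace $x=1$ by $x=x_0$. Replace each equation $xy=1$ by
$$
w=x+y,\qquad w^2-x^2-y^2=2x_0
$$
with a new variable $w\in[1,4]$. The resulting system has the form \eqref{eqZ}.

Since $\rank B(u)=16n+\rank S(u)$, Theorem~\ref{thmEnc} shows that $\iv{B}$ contains a matrix of rank at most $16n$ if and only if $\mathcal{Z}\neq\emptyset$.
\end{proof}

The value two is the threshold, since the problem with rank at most $n-1$ is the complement of regularity and lies in NP.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
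\section{Quantifier patterns}\label{sPat}

We can now treat all patterns of the existential entries.

%%%
\subsection{Rectangular patterns}

The following consequence of Theorem~\ref{thmHL} confirms Conjecture~2 of \cite{Hla}.

\begin{theorem}\label{thmRect}
Let $\iv{A}\in\IR^{n\times n}$ have the pattern $I'\times J'$. Then $\iv{A}$ is AE regular if and only if the rows outside $I'$ are strongly linearly independent and the columns outside $J'$ are strongly linearly independent.
\end{theorem}

\begin{proof}
``If.''
Suppose that $A^\forall$ is a witness, and take $I,J$ from Theorem~\ref{thmHL}. As $I\times J$ is disjoint from $I'\times J'$, we have $I\cap I'=\emptyset$ or $J\cap J'=\emptyset$. In the first case, the rows $I$ of $A^\forall$ lie outside $I'$ and have rank at most
$$
(|I|+|J|-n-1)+(n-|J|)=|I|-1,
$$
a contradiction. The second case is symmetric.

``Only if.''
These rows and columns contain no existential entries. A realization making them dependent thus gives a witness.
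\end{proof}

%%%
\subsection{Nonrectangular patterns}

For every other pattern, the witnesses can form any set of the type \eqref{eqZ}.

\begin{theorem}\label{thmUniv}
Fix a finite nonrectangular set $E$ of positions. Given $F,G,\iv{x}$ as in \eqref{eqZ}, one can construct in polynomial time a square rational interval matrix with pattern $E$ whose set of witnesses is the image of $\mathcal{Z}$ under an injective affine map with rational coefficients.
\end{theorem}

\begin{proof}
Let $E\subseteq\{1,\dots,p\}^2$. Since $E$ is not rectangular, there is a position outside $E$ whose row and column both meet $E$. After permuting the first $p$ rows and the first $p$ columns, we may assume that $(1,1)\notin E$ and $(1,2),(2,1)\in E$. Put $\iv{\xi}=[0,1]$ if $(2,2)\in E$, and $\iv{\xi}=0$ otherwise.

Take $\iv{B}$ from \eqref{eqB}, with all its intervals universal. Insert a new second row and a new second column, both with the entries
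$$
[0,1],\ \iv{\xi},\ 1,\ 0,\ \dots,\ 0,
$$
and let the new intervals be existential. Call the result $\iv{C}$. For fixed $u\in\iv{u}$, the Schur complement of the trailing block of order $16n$ is the matrix of Lemma~\ref{lmTest} with $S=S(u)$. Thus $u$ gives a witness for $\iv{C}$ if and only if $S(u)=0$.

The pattern of $\iv{C}$ is $E\cap\{1,2\}^2$. To obtain the rest of $E$, insert $p-2$ zero rows and columns with the indices $3,\dots,p$, and put existential intervals $[0,1]$ at the missing positions of $E$. Then, for each $i=3,\dots,p$, append a column whose only nonzero entry is $1$ in row $i$, and a row whose only nonzero entry is $1$ in column $i$. Laplace expansion along the appended rows and columns deletes the inserted ones. So each realization has the same determinant, up to sign, as the corresponding realization of $\iv{C}$. The witnesses are still given by $S(u)=0$, and Theorem~\ref{thmEnc} completes the proof.
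\end{proof}

\begin{corollary}\label{corAlg}
For every finite nonrectangular $E$ and every real algebraic number $\zeta$, there is a rational interval matrix with pattern $E$ that has exactly one witness, and the entries of this witness generate the field $\Q(\zeta)$.
\end{corollary}

\begin{proof}
Let $\sum_{k=0}^d\alpha_k\lambda^k$ be the minimal polynomial of $\zeta$. Let $x_0\in[1,1]$, and let $x_1$ range over a rational interval containing $\zeta$ and no other root. Impose $\sum_k\alpha_kx_k=0$ and
$$
w_k=x_k+x_1,\qquad 2x_{k+1}=w_k^2-x_k^2-x_1^2,\qquad k=1,\dots,d-1,
$$
with sufficiently large rational intervals for the other variables. The only solution has $x_k=\zeta^k$. Now apply Theorem~\ref{thmUniv}.
\end{proof}

Hence, for nonrectangular patterns, it is not enough to inspect the vertex matrices of $\iv{A}^\forall$, or even all its rational matrices. Applied to \eqref{eqB}, the same system shows that rank deficiency two may be attained only by irrational matrices. This differs from sign patterns, where minimum rank $n-2$ is always attained rationally \cite[Theorem~8]{Ara}.

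%%%
\subsection{The dichotomy}

\begin{theorem}\label{thmMain}
Fix a finite set $E$ of positions. Checking AE regularity of square rational interval matrices with pattern $E$ is co-NP-complete if $E$ is rectangular, and $\AR$-complete otherwise. With no restriction on the pattern, it is $\AR$-complete.
\end{theorem}

\begin{proof}
Let $E$ be rectangular. The columns of an interval matrix $\iv{C}$ fail to be strongly independent if and only if $|C_cx|\leq C_\Delta|x|$ for some $x\neq0$. Given the orthant of $x$, this is checked by linear programming \cite{HHC}. By Theorem~\ref{thmRect}, the problem is in co-NP.

For hardness, let $E\subseteq\{1,\dots,p\}^2$, and let $\iv{D}\in\IR^{p\times p}$ have existential intervals $[0,1]$ on $E$ and zeros elsewhere. For a square interval matrix $\iv{C}$ with universal intervals, the matrix
$$
\begin{pmatrix}\iv{D}&I_p&0\\I_p&0&0\\0&0&\iv{C}\end{pmatrix}
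$$
has pattern $E$, and it is AE regular if and only if $\iv{C}$ is regular. The latter property is co-NP-hard \cite{PolRoh}.

In the remaining cases, membership in $\AR$ follows from Theorem~\ref{thmChar}. The matrix of Theorem~\ref{thmUniv} is AE regular if and only if $\mathcal{Z}=\emptyset$, which is $\AR$-hard by Theorem~\ref{thmRank}.
\end{proof}

In particular, the problem is co-NP-complete with one existential entry, and $\AR$-complete with two that lie in different rows and columns.

%%%
\subsection{AE solvability}

An interval system $\iv{A}x=\iv{b}$ is \emph{AE solvable} if for all values of the universal entries there are values of the existential entries that make it solvable. It is suggested in \cite{Hla} that this property is very hard to check. Here a single existential entry is enough.

\begin{theorem}
Checking AE solvability of rational interval systems of linear equations, not necessarily square, with a real right-hand side and exactly one existential entry is $\AR$-complete.
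\end{theorem}

\begin{proof}
Let the existential entry be in column $j$, and fix the universal entries. On each of the half-spaces $x_j\geq0$ and $x_j\leq0$, the existence of a suitable value of the existential entry is expressed by two linear inequalities in $x$. Hence no value makes the system solvable if and only if two systems of linear inequalities are both infeasible. Quantifying existentially over the universal entries and two Farkas certificates shows that the complement of the problem is in $\ER$.

For hardness, take $B(u)$ from \eqref{eqB} and consider the system
$$
B(u)y+(\xi e_1+e_2)\eta=e_1
$$
in the unknowns $y\in\R^{16n+2}$ and $\eta\in\R$, where $u\in\iv{u}$ is universal and $\xi\in[0,1]$ is existential. Eliminating $\eta$ and the last $16n$ entries of $y$ leaves the equation
$$
(S_{11}-\xi S_{21})y_1+(S_{12}-\xi S_{22})y_2=1,\qquad S=S(u).
$$
It is solvable for some $\xi\in[0,1]$ if and only if $S(u)\neq0$. By Theorem~\ref{thmEnc}, the system is AE solvable if and only if $\mathcal{Z}=\emptyset$, and Theorem~\ref{thmRank} applies.
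\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

AE regularity is described by a polynomial system of polynomial size, and its complexity is now known for every fixed pattern of existential entries. Rectangular patterns reduce to two full rank conditions. Unless $\mathrm{NP}=\ER$, they are the only fixed patterns for which failure of AE regularity always has a certificate verifiable in polynomial time. Our results do not address the sign conditions in AE inverse nonnegativity, the other class left open in \cite{Hla}, and it would be interesting to know whether it admits a similar classification.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}

\bibitem{AAM}
M.~Abrahamsen, A.~Adamaszek, and T.~Miltzow.
The art gallery problem is $\ER$-complete.
In \emph{Proc. STOC 2018}. Numbering as in arXiv:1704.06969.

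\bibitem{Ara}
M.~Arav, F.~J. Hall, Z.~Li, H.~van der Holst, J.~Sinkovic, and L.~Zhang.
Minimum ranks of sign patterns via sign vectors and duality.
arXiv:1312.6048, 2013.

\bibitem{CJRW}
N.~Cohen, C.~R. Johnson, L.~Rodman, and H.~J. Woerdeman.
Ranks of completions of partial matrices.
\emph{Oper. Theory Adv. Appl.}, 40:165--185, 1989.

\bibitem{Gee}
J.~F. Geelen.
Maximum rank matrix completion.
\emph{Linear Algebra Appl.}, 288:211--217, 1999.

\bibitem{HarLoe}
D.~J. Hartfiel and R.~Loewy.
A determinantal version of the Frobenius--K\"onig theorem.
\emph{Linear Multilinear Algebra}, 16:155--165, 1984.

\bibitem{Hla}
M.~Hlad\'{\i}k.
AE regularity of interval matrices.
\emph{Electron. J. Linear Algebra}, 33:137--146, 2018. Numbering as in arXiv:1707.02102.

\bibitem{HHC}
J.~Hor\'a\v{c}ek, M.~Hlad\'{\i}k, and M.~\v{C}ern\'y.
Interval linear algebra and computational complexity.
arXiv:1602.00349, 2016.

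\bibitem{PolRoh}
S.~Poljak and J.~Rohn.
Checking robust nonsingularity is NP-hard.
\emph{Math. Control Signals Syst.}, 6(1):1--9, 1993.

\bibitem{Roh}
J.~Rohn.
Forty necessary and sufficient conditions for regularity of interval matrices: A survey.
\emph{Electron. J. Linear Algebra}, 18:500--512, 2009.

\bibitem{Rub}
E.~Rubei.
On rank range of interval matrices.
arXiv:1712.09940, 2017.

\bibitem{SCM}
M.~Schaefer, J.~Cardinal, and T.~Miltzow.
The existential theory of the reals as a complexity class: A compendium.
arXiv:2407.18006, 2024.

\bibitem{Sha}
S.~P. Shary.
A new technique in systems analysis under interval uncertainty and ambiguity.
\emph{Reliab. Comput.}, 8(5):321--418, 2002.

\bibitem{Shi}
Y.~Shitov.
How hard is the tensor rank?
arXiv:1611.01559, 2016.

\end{thebibliography}

\end{document}
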